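# How Good Is a Leader That No Rival Can Reach?

Claude

*Autonomous unpublished manuscript*

## Abstract

A controller that compares classifiers can stop once its allowance of $B$ labels cannot change the leader. This saves labels, but a leader that is hard to overturn may still be wrong. We ask how much accuracy the stop can lose among $K$ candidates. A union bound gives order $(\log K)/B$. Under uniform queries, we show that the worst-case loss is asymptotic to $(\log\log K)/(4B)$, with no assumption on how the candidates' errors are related. Inferior candidates block one another, so exponentially many are needed to create each new chance of a wrong stop. We also determine the error exponent. Targeted queries remove much of this protection, even when every query is unbiased. Their worst-case loss has exact order $\sqrt{\log K\log\log K}/B$. Finally, we treat the stratified posterior of the PORTAL controller. Proportional sampling retains the iterated logarithm when the allowance is large relative to the number of strata. Free allocation can lose an amount proportional to that number.

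## 1 Introduction

A deployed system often has several prediction rules and few labels with which to compare them. PORTAL, the controller of Zhang et al. (2026), stops querying when its remaining budget cannot put any rival ahead of the leader. Such rivals are *unreachable*. In one of their controlled replays, this test ends 653 of 655 batches. Their analysis shows that the unspent labels have no posterior value. It does not bound the probability that the leader is wrong. That probability matters because evidence is carried forward. Once a full allowance cannot change the leader, the choice is frozen.

We ask what this stop certifies. Consider two candidates scored by their correct answers. Stopping at a lead of $B$ is a gambler's ruin problem. A candidate that is worse by $\Delta$ wins with probability at most $e^{-2\Delta B}$. With $K$ candidates, the usual argument multiplies this probability by $K$. Classical sequential selection therefore uses margins of order $\log K$ (Paulson, 1964; Kim and Nelson, 2001).

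That argument uses only the lead over the best candidate. A wrong winner must also get $B$ ahead of every other inferior candidate. We show that this requirement replaces the factor $K$ by $\log K$, and that the factor $\log K$ is necessary. At one fixed sample size, comparing the winner with the runner-up needs no multiplicity correction in Gaussian and related models (Gutmann and Maymin, 1987; Hung and Fithian, 2019; Sood, 2025). Our result gives the price of watching the lead over time, under arbitrary shared errors. We then show how query selection and stratification change that price. Appendix F discusses earlier work and the origins of our tools.

## 2 Shared labels and unreachable rivals

### 2.1 The stopping decision

Candidate $a$ has deployment accuracy $A_a$. Fix a best candidate $*$ and write $\Delta_a=A_*-A_a$. Query $t$ reveals $R_{t,a}\in\{0,1\}$ for every $a$, recording whether $a$ is correct. Its score is $X_a(n)=\sum_{t\le n}R_{t,a}$. The *lead* of $j$ is $X_j(n)-\max_{a\ne j}X_a(n)$.

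One label can close a score difference by one. All rivals are therefore unreachable with $B$ labels when the lead is at least $B$. The *count rule* stops at the first such time $\tau$ and returns the leader $J$. It applies the reachability test to queried-error selection, with an allowance $B$ that is renewed until the choice freezes. Its *regret* is $\mathbb E\Delta_J$, where $\Delta_J=0$ if it never stops.

### 2.2 Two ways to query without bias

*Uniform queries* sample the deployment distribution independently. The vectors $R_t$ are then independent and identically distributed, with arbitrary dependence between coordinates. Every law on $\{0,1\}^K$ can occur: take the vector itself as the input, let candidate $a$ predict coordinate $a$, and let the label be 1.

*Targeted queries* use past labels to choose an input pool, then sample from it. We require every pool to be unbiased, so $\mathbb E[R_{t,a}\mid\mathcal F_{t-1}]=A_a$. Pools differ only in which candidates fail together.

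Let $\mathcal R_{\rm unif}(K,B)$ and $\mathcal R_{\rm targ}(K,B)$ be the suprema of the regret in these models. Let $p(K,B,\Delta)$ be the supremum of $\Pr(\Delta_J\ge\Delta)$ under uniform queries. All suprema allow at most $K$ candidates, and $K\ge3$. Logarithms are natural. The symbol $C$ and the constants in $\asymp$ are absolute unless stated otherwise.

## 3 The lead needed to trust a winner

### 3.1 Inferior candidates block one another

**Theorem 1 (Uniform queries).**

**(a)** *As $\Delta\to0$ and $u=\Delta B\to\infty$, uniformly in $K$,*
$$
\tfrac13\min\Big\{1,\;e^{-(2+o(1))u}+(\log K)\,e^{-(4+o(1))u}\Big\}\le p(K,B,\Delta)\le e^{-(2-o(1))u}+(\log K)\,e^{-(4-o(1))u}.
$$

**(b)** *For all $K$ and $B$, we have $\mathcal R_{\rm unif}(K,B)\asymp\min\{1,(\log\log K)/B\}$. If $K\to\infty$ and $(\log\log K)/B\to0$, then*
$$
\mathcal R_{\rm unif}(K,B)=(1+o(1))\,\frac{\log\log K}{4B}.
$$

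Appendices B–D give the proof. The two terms in (a) describe two kinds of failure. The first is an early run of luck by one rival. The second comes from a crowd. The crowd can hide the best candidate for about $(\log K)/\Delta^2$ queries, and its top changes on the time scale $1/\Delta^2$. This gives about $\log K$ chances for one member to break away. Independent candidates attain this term, and no dependence between errors increases it to first order.

Part (a) also calibrates the allowance. As $\Delta,\delta\to0$, the least $B$ that guarantees $\Pr(\Delta_J\ge\Delta)\le\delta$ is
$$
B=(1+o(1))\,\frac{\log(1/\delta)+\max\{\log(1/\delta),\,\log\log K\}}{4\Delta}.
$$
The union bound asks for $\log(K/\delta)/(2\Delta)$. To first order, the two-candidate allowance in fact suffices for up to $e^{1/\delta}$ candidates.

### 3.2 Targeted queries weaken the same stop

Query selection can create a lead without changing any expected score.

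**Theorem 2 (Targeted unbiased queries).** *For all $K$ and $B$,*
$$
\mathcal R_{\rm targ}(K,B)\asymp\min\Big\{1,\ \frac{\sqrt{\log K\,\log\log K}}{B}\Big\}.
$$

The proof appears in Appendices B and D.3. The harmful policy first lets a crowd produce lucky candidates. It then queries pools on which their rivals all agree. Those rivals can no longer block a breakaway. Groups with slightly different accuracies make separate attempts, which supplies the factor $\sqrt{\log\log K}$.

### 3.3 Separate posteriors add a cost for strata

PORTAL replaces counts by posterior accuracies. Its model has $S$ strata with known weights $w_s>0$. Candidate $a$ predicts class $p_{sa}$ in stratum $s$, and duplicate candidates are merged. Each stratum supplies unlimited independent labels from its deployment law. Its Dirichlet prior has total mass one and treats the predicted classes equally.

After $N_s$ labels in stratum $s$, let $\alpha_{sc}$ be the class counts including the prior, and put $n_s=N_s+1$. The leader $j$ maximizes $\sum_sw_s\alpha_{s,p_{sj}}/n_s$. The *stratum rule* stops when
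$$
F_a(k)=\sum_{s:\,p_{sa}\ne p_{sj}}w_s\,\frac{\alpha_{s,p_{sa}}-\alpha_{s,p_{sj}}+k_s}{n_s+k_s}\le0
$$
for every rival $a$ and all nonnegative integers $k_s$ with $\sum_sk_s\le B$. This is the reachability test of Zhang et al. (2026). A deterministic schedule is *proportional* if $|N_s-w_sn|\le1$ after every number $n$ of queries. Such schedules always exist (Tijdeman, 1980).

**Theorem 3 (Stratum posteriors).**

**(a)** *Under a proportional schedule with $B\ge12S$, the regret is at most $C(\log\log K)/B$.*

**(b)** *Under any query policy, the regret is at most $(12S+8\log K+8)/B$. With two candidates, its supremum over instances and policies is at least $(S-1)/(S-1+2B)$.*

**(c)** *With two candidates, fixed $B$ and proportional schedules, the worst-case regret tends to one as $S\to\infty$.*

Appendix E gives the proof. The upper bound in (b) covers PORTAL's own acquisition rule. Part (c) shows that (a) needs some restriction on $S$. The evidence for a better rival can be spread across more strata than one allowance can visit.

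## 4 Conclusion

An unreachable rival is informative because the leader has also had to escape everyone else. Under uniform queries, this reduces the cost of $K$ candidates to $\log\log K$. Targeted queries and fine stratification weaken the same certificate, even without query bias.

The sharp constants are asymptotic, and our finite-sample constants are conservative. We claim no numerical gain for the small portfolios and allowances in PORTAL's experiments. The leading constant remains open in Theorem 2, and in Theorem 1 when $\log\log K$ is comparable to $B$.

## A Notation and standard tools

Appendix B proves upper bounds of the correct order. Appendix C sharpens the uniform-query bound, and Appendix D gives matching instances. Appendix E transfers the analysis to strata. Throughout,
$$
L=\log K,\qquad \ell=\log\log K,\qquad u=\Delta B,\qquad \mathcal C_\Delta=\{j:\Delta\le\Delta_j<2\Delta\}.
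$$
Let $\mathcal E_\Delta$ be the event that some member of $\mathcal C_\Delta$ ever has lead at least $B$.

Let $W$ be a martingale starting at zero, with each increment in a predictable interval of length $w$. Hoeffding's lemma and Ville's inequality give, for $d,y>0$,
$$
\Pr(\exists n:W(n)\ge dn+y)\le e^{-8dy/w^2},\qquad \Pr\Big(\max_{n\le m}W(n)\ge y\Big)\le e^{-2y^2/(mw^2)}.\tag{1}
$$
Data processing gives, for laws $P,Q$ and an event $E$,
$$
P(E)\ge\exp\big\{-[\mathrm{KL}(Q\Vert P)+\log2]/Q(E)\big\}.\tag{2}
$$
Apply (2) after raising a binomial success probability $q$ by $2x/n$. Then $Q(E)\ge1/2$ and $\mathrm{KL}\le64x^2/(3n)$ in the range below, so
$$
\Pr(\mathrm{Bin}(n,q)\ge nq+x)\ge e^{-45x^2/n}\qquad(\tfrac14\le q\le\tfrac34,\ \ \sqrt n\le x\le n/8).\tag{3}
$$
Suppose $q=1/2$, $x/n\to0$ and $x^2/n\to\infty$. Raising $q$ by $(1+o(1))x/n$ instead gives the usual lower bound $e^{-(2+o(1))x^2/n}$.

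## B Forecast leads and the order of the regret

### B.1 Assumptions

Assume that each $W_a(n)=X_a(n)-m_a(n)$ is a martingale starting at zero. The functions $m_a$ are deterministic and satisfy
$$
|m_a(n)-nA_a|\le B/8\qquad\text{for all }a,n.\tag{4}
$$
Both models of Section 2.2 qualify. For a target time $t$ and $n\le t$, define forecast scores and the positive forecast lead of an inferior candidate:
$$
Y_a(n)=W_a(n)+tA_a,\qquad \Gamma_t(n)=\max_{j:\,\Delta_j\ge\Delta}\Big(Y_j(n)-\max_{a\ne j}Y_a(n)\Big)_+.
$$
We may assume that such a candidate exists. Note that $\Gamma_t(0)=0$.

### B.2 A lead grows slowly and is rarely large

**Lemma 1 (Growth of a forecast lead).** *For $n_0<t$ and $b>0$,*
$$
\Pr\Big(\max_{n_0\le n\le t}\Gamma_t(n)\ge\Gamma_t(n_0)+b\Big)\le2e^{-b^2/(10(t-n_0))}.
$$

*Proof.* Each difference $Y_j-Y_a$ is a martingale with increments in intervals of length two. A candidate with nonpositive lead has lead at most two after the next query. If $\Gamma_t(n)>0$, with leader $j$ and runner-up $a$, it follows that
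$$
\Gamma_t(n+1)\le\max\{2,\;Y_j(n+1)-Y_a(n+1)\}.
$$
Otherwise $\Gamma_t(n+1)\le2$. In both cases Hoeffding's lemma gives
$$
\mathbb E[\cosh\lambda\Gamma_t(n+1)\mid\mathcal F_n]\le e^{\lambda^2/2}\cosh\lambda\Gamma_t(n)+\cosh2\lambda-1\le e^{5\lambda^2/2}\cosh\lambda\Gamma_t(n).
$$
Ville's inequality, applied conditionally on $\mathcal F_{n_0}$, bounds the probability by $2e^{5\lambda^2(t-n_0)/2-\lambda b}$. Take $\lambda=b/(5(t-n_0))$. ∎

**Lemma 2 (A lead at one fixed time).** *If the vectors $R_1,R_2,\ldots$ are independent, then $\Pr(\Gamma_t(n)\ge b)\le4e^{-\Delta b/8}$ for $n\le t$ and $b>0$.*

*Proof.* Assume $n\ge1$, put $\gamma=\Delta/2$, and suppress the time argument. Define
$$
g_j=\min\Big\{Y_j-\max_{a\ne j}Y_a,\;W_j-\gamma n\Big\}.
$$
At most one $g_j$ is positive. Changing one observation changes $g_j$ by at most two.

For $x\ge0$, let $\psi=(g_j-x)_+$, and let $\psi^{(i)}$ be its value after resampling observation $i$. Since $W_j\ge\gamma n$ whenever $\psi>0$,
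$$
\gamma n\,\mathbb E\psi\le\sum_{i\le n}\mathrm{Cov}(R_{i,j},\psi)\le\sum_{i\le n}\tfrac12\mathbb E|\psi-\psi^{(i)}|=\sum_{i\le n}\mathbb E(\psi-\psi^{(i)})_+\le2n\Pr(g_j>x).
$$
Thus $H(x)=\sum_j\mathbb E(g_j-x)_+$ satisfies $H(0)\le2/\gamma$ and $H'\le-\gamma H/2$ almost everywhere. Hence $H(x)\le(2/\gamma)e^{-\gamma x/2}$. Markov's inequality gives $\Pr(\exists j:g_j\ge x)\le e^{1-\gamma x/2}$.

By (1), $W_*>-\gamma n-b/2$ except with probability $e^{-2\Delta b}$. On that event, a candidate attaining $\Gamma_t(n)\ge b$ has $W_j\ge W_*+\Delta t+b\ge\gamma n+b/2$. Therefore $g_j\ge b/2$. Add the two probabilities. ∎

### B.3 Counting the chances of a wrong stop

**Proposition 1 (Order bounds).** *Assume (4) and $u\ge16$. Then*
$$
\Pr(\mathcal E_\Delta)\le e^{-u/2}+(4L+34)\,e^{-u^2/(80(L+u))}.\tag{5}
$$
*If the vectors $R_t$ are independent, then for every $u>0$,*
$$
\Pr(\text{some }j\text{ with }\Delta_j\ge\Delta\text{ ever has lead at least }B)\le CL\,e^{-u/32}.\tag{6}
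$$

*Proof.* Put $N=(2L+u)/\Delta^2$. If $j\in\mathcal C_\Delta$ has lead $B$ at a time $n\ge N$, then $W_j(n)-W_*(n)\ge\Delta n/2+\Delta N/2$. By (1) and a union bound, these times contribute at most $Ke^{-\Delta^2N/2}=e^{-u/2}$.

Cover the earlier times by blocks $(t-h,t]$, where $t$ is a multiple of $h=\lceil B/(16\Delta)\rceil\le B/(8\Delta)$. There are at most $2L+17$ blocks, and each has $t\le2(L+u)/\Delta^2$. A lead of $B$ by $j\in\mathcal C_\Delta$ at time $n$ in this block implies
$$
\Gamma_t(n)\ge B-B/4-2\Delta h\ge B/2.
$$
Lemma 1 with $n_0=0$ proves (5).

For (6), either $\Gamma_t(t-h)\ge B/4$ or $\Gamma_t$ rises by $B/4$ within the block. Lemmas 2 and 1 bound these probabilities by $4e^{-u/32}$ and $2e^{-u/20}$. Sum over blocks, then over the classes $\mathcal C_{2^k\Delta}$. Enlarging $C$ covers $u<16$. ∎

Integrating (6) bounds the regret by $32(\ell+C)/B\le C'\ell/B$. This is the order upper bound in Theorem 1(b).

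For Theorem 2, put $u_0=320\sqrt{L\ell}$ and $u=2^ku_0$. Since $L\ge\ell$,
$$
\frac{u^2}{80(L+u)}\ge\frac{\min\{u^2/L,\,u\}}{160}\ge2^{k+1}\ell.
$$
Thus (5) is at most $Ce^{-2^k\ell}$. The regret is at most $(u_0/B)\big(1+C\sum_{k\ge0}2^{k+1}e^{-2^k\ell}\big)=O(u_0/B)$.

## C The sharp exponent under uniform queries

### C.1 Compare each candidate with its neighbors

Fix $\eta\in(0,1/2)$ and $0<\gamma\le\Delta$. Distinct $a,j\in\mathcal C_\Delta$ are *neighbors*, written $a\sim j$, if $\Pr(R_a\ne R_j)\le1/2+\eta$. Neighbors satisfy
$$
\Pr(R_j=1,R_a=0)=\tfrac12\big[\Pr(R_j\ne R_a)+A_j-A_a\big]\le v:=\tfrac14+\tfrac{\eta+\Delta}2.\tag{7}
$$
Define the local lead
$$
g_j(n)=X_j(n)-\max\Big\{(A_j+\gamma)n,\ \max_{a\sim j}X_a(n)\Big\}.
$$
Two neighbors cannot both have positive local leads. Among $m$ candidates, at most $m^2/4$ pairs differ in correctness on any input. If no two are neighbors, then $\binom m2(1/2+\eta)\le m^2/4$. Hence at most $M=1+1/(2\eta)$ local leads are positive at any time. This is Plotkin's (1960) count.

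Fix a horizon $N\le\infty$. Hoeffding's inequality gives $\Pr(g_j(n)>0)\le e^{-2\gamma^2n}$. Therefore
$$
\sum_{j\in\mathcal C_\Delta}\sum_{n\le N}\Pr(g_j(n)>0)\le\sum_{1\le n\le N}\min\{M,Ke^{-2\gamma^2n}\}\le MT,\qquad T=\min\Big\{N,\frac{1+L}{2\gamma^2}\Big\}.\tag{8}
$$
Write $O_j(x)=\sum_{0\le n\le N}\mathbb E(g_j(n)-x)_+$. The same tail bound makes this finite for $x\ge0$.

**Lemma 3 (Time spent above a level).** *For every integer $x\ge0$,*
$$
\sum_{j\in\mathcal C_\Delta}O_j(x)\le\Big(1+\frac v\gamma\Big)MT\prod_{i=1}^x\Big(1+\frac{\gamma+i/N}{v}\Big)^{-1}.
$$

*Proof.* Let $x\ge1$ and $1\le n\le N$. If $g_j(n)>x$, then $X_j(n)/n\ge A_j+\gamma+x/N$. The local lead is symmetric in the first $n$ observations. Exchangeability gives
$$
(A_j+\gamma+x/N)\,\mathbb E(g_j(n)-x)_+\le\mathbb E\big[R_{n,j}(g_j(n)-x)_+\big].\tag{9}
$$
Condition on $\mathcal F_{n-1}$ and put $y=g_j(n-1)-x$. We claim that the conditional expectation on the right is at most
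$$
A_jy_++v\big[(y+1)_+-y_+\big].\tag{10}
$$
Suppose a neighbor $a$ attains the maximum defining $g_j(n-1)$. When $R_{n,j}=1$, the local lead increases by at most $1-R_{n,a}$. Equation (7) gives (10).

Suppose instead that the line attains the maximum. The increase is then at most $1-A_j$. Convexity gives
$$
A_j(y+1-A_j)_+\le A_jy_++A_j(1-A_j)\big[(y+1)_+-y_+\big],
$$
and $A_j(1-A_j)\le v$. This proves the claim.

Sum (9) over $n$ and cancel $A_jO_j(x)$. We obtain
$$
(\gamma+x/N)\,O_j(x)\le v\,[O_j(x-1)-O_j(x)].\tag{11}
$$
Also $O_j(0)-O_j(1)\le\sum_{n\le N}\Pr(g_j(n)>0)$. The case $x=1$ of (11) therefore bounds $O_j(0)$ by $(1+v/\gamma)$ times this sum. Iterate (11) and use (8). ∎

**Lemma 4 (Reaching a level takes time).** *For $x\ge0$,*
$$
\Pr(\exists n\le N:g_j(n)\ge x+3/\Delta)\le3\Delta^3O_j(x).
$$

*Proof.* Use the neighbor or line that attains the maximum at time $n$. This gives $g_j(n+1)\le g_j(n)+\xi$, where $\xi$ is $R_{n+1,j}-R_{n+1,a}$ or $R_{n+1,j}-A_j-\gamma$. In either case $|\xi|\le1$ and $\mathbb E[\xi\mid\mathcal F_n]\le\Delta$.

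Put $y=g_j(n)-x-1-1/\Delta$. Then
$$
(y+\xi)_+^2\le y_+^2+2y_+\xi+\mathbf 1\{y>-1\},\qquad \mathbf 1\{y>-1\}\le\Delta(g_j(n)-x)_+.
$$
The conditional expected increase of $y_+^2$ is thus at most $3\Delta(g_j(n)-x)_+$. This process starts at zero and is at least $\Delta^{-2}$ at the stated crossing. Stop at the crossing or at a finite time, take expectations, and let that time increase to the horizon. ∎

### C.2 Early and late errors

Now let $\Delta\to0$ and $u\to\infty$. Fix $c,\beta\in(0,1]$ and $\kappa\in(0,\infty]$. Let $E(c,\beta,\kappa)$ be the following event: at some time $n\le\kappa B/\Delta$, some $j\in\mathcal C_\Delta$ is at least $\beta B$ ahead of every rival and of the line $(A_j+c\Delta)n$.

Apply Lemmas 3 and 4 with $\gamma=c\Delta$, $N=\kappa B/\Delta$ and $x=\lfloor\beta B-3/\Delta\rfloor$. The prefactor is $O(\min\{\kappa u,L\})$, with a constant depending on $c$ and $\eta$. Every $\gamma+i/N$ is $O(\Delta)$, and their sum is $(1+o(1))(c\beta+\beta^2/(2\kappa))u$. The event does not depend on $\eta$, so we may let $\eta\downarrow0$. This gives
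$$
\Pr(E(c,\beta,\kappa))\le\min\{\kappa u,L\}\exp\big\{-(4c\beta+2\beta^2/\kappa-o(1))u\big\}.\tag{12}
$$
Fix $\varepsilon\in(0,1)$ and write the time of an erroneous lead as $n=sB/\Delta$.

**Late times.** By (1), $X_*(n)>(A_*-\varepsilon\Delta/2)n-B/(2\varepsilon)$ for all $n$, except with probability $e^{-2u}$. For $s\ge\varepsilon^{-2}$, this implies $X_*(n)\ge(A_*-\varepsilon\Delta)n$. A lead of $B$ then implies $E(1-\varepsilon,1,\infty)$. Its probability is at most $Le^{-(4-4\varepsilon-o(1))u}$.

**Early times.** Again by (1), $X_*(n)>(A_*-\Delta/2)n-B/2$ for all $n$, except with probability $e^{-2u}$. On this event, a candidate $j\in\mathcal C_\Delta$ with lead $B$ satisfies
$$
X_j(n)-(A_j+c\Delta)n\ge B\,[(1+s)/2-cs].
$$
For $s_0\in[0,\varepsilon^{-2}]$, start from the values
$$
(c,\beta,\kappa)=\begin{cases}\big(0,\ \tfrac{1+s_0}2,\ s_0\big),&s_0\le1,\\[2pt] \big(\tfrac{s_0-1}{2s_0},\ 1,\ s_0\big),&s_0>1.\end{cases}
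$$
They satisfy $\beta=(1+s_0)/2-cs_0$ and $4c\beta+2\beta^2/\kappa\ge2$, with value $\infty$ at $s_0=0$. A small perturbation gives $c,\beta\in(0,1]$ and a finite $\kappa>s_0$ such that
$$
\beta<(1+s_0)/2-cs_0,\qquad 4c\beta+2\beta^2/\kappa>2-\varepsilon.
$$
The same triple works for all $s$ near $s_0$. By compactness, finitely many events $E(c,\beta,\kappa)$ cover the early times. Their total probability is at most $e^{-(2-\varepsilon-o(1))u}$ by (12).

Letting $\varepsilon\downarrow0$ gives $\Pr(\mathcal E_\Delta)\le e^{-(2-o(1))u}+Le^{-(4-o(1))u}$. Apply this to $\mathcal C_{2^k\Delta}$ for $0\le k\le6$. Equation (6) bounds all larger gaps by $CLe^{-4u}$. This proves the upper bound in Theorem 1(a).

For the sharp regret bound, take $\Delta=(1+\varepsilon)\ell/(4B)$. Then $p(K,B,\Delta)\to0$. Integrate the tail of $\Delta_J$, using (6) above $32\ell/B$. The result is
$$
\mathbb E\Delta_J\le\Delta+o(\ell/B)+O(1/B).
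$$

## D Instances that attain the bounds

### D.1 Two opposite candidates

Let $R_2=1-R_1$ and $A_1=(1+\Delta)/2$. Gambler's ruin gives error probability
$$
\Big[1+\Big(\frac{1+\Delta}{1-\Delta}\Big)^B\Big]^{-1}.
$$
This is $e^{-(2+o(1))u}$ in the regime of Theorem 1(a), and it proves that lower bound when $\ell<u$. Taking $\Delta=1/(2B)$ also gives regret at least $1/(8B)$ for every $B$.

### D.2 An independent crowd

Assume $\Delta\to0$, $u\to\infty$ and $\ell\ge u$. Let all candidates be independent. The best has accuracy $1/2+\Delta$, and the other $K-1$ have accuracy $1/2$. Call these candidates *weak*, and put $Z_a(n)=X_a(n)-n/2$.

Fix $\varepsilon\in(0,1)$. Constants in this subsection may depend on it. Define
$$
d_i=(1+i\varepsilon)\Delta,\qquad\theta=4d_6,\qquad N_0=\lceil L/(2d_5^2)\rceil,\qquad N=\lfloor L/(2d_4^2)\rfloor.
$$

**The crowd hides the best.** By (1), $Z_*(n)<d_1n+B/2$ for all $n$ with probability $1-o(1)$. A walk with drift $d_3$ stays above $d_2n-B/2$ with probability $1-o(1)$. By (2), a weak candidate stays above that line until $N$ with probability at least
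$$
e^{-(2+o(1))Nd_3^2}=K^{-d_3^2/d_4^2+o(1)}.
$$
Some weak candidate therefore does so with probability $1-o(1)$.

On these events, the best has no lead of $B$ up to time $N$. Throughout $[N_0,N]$ it trails the top weak score by at least $\varepsilon\Delta N_0-B\ge uB$. The last inequality uses $L\ge e^u$.

**The top of the crowd is thin.** Fix $n\in[N_0,N]$. Let $f$ be the mass function of $\mathrm{Bin}(n,1/2)$, and let $\bar F(k)=\sum_{i\ge k}f(i)$. Choose the largest $k_0$ with $(K-1)\bar F(k_0)\ge u$. The top weak score is at least $k_0$ except with probability $e^{-u}$. Hoeffding's inequality gives $k_0\le n(1/2+d_5)$.

Put $\theta'=2(d_5+d_6)<\theta$. For $0\le k\le k_0+1+1/\theta$, eventually
$$
f(k)/f(k+1)=(k+1)/(n-k)\le e^{\theta'}.
$$
It follows that $\bar F(k_0+1)\ge f(k_0+1)/(e\theta)$ and
$$
\sum_{k\le k_0}f(k)e^{\theta(k-k_0)}\le\frac{e^{\theta'}f(k_0+1)}{1-e^{\theta'-\theta}}=O\big(\bar F(k_0+1)\big).
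$$
Thus $\mathbb E\sum_{a\text{ weak}}\min\{1,e^{\theta(X_a(n)-k_0)}\}=O(u)$. Let $j$ be a top weak candidate at time $n$. Markov's inequality gives, with probability $1-o(1)$,
$$
\sum_{a\text{ weak}}e^{\theta(Z_a(n)-Z_j(n))}\le u^2.\tag{13}
$$
Let $H_n\in\mathcal F_n$ be the event that (13) holds, the best trails $j$ by at least $uB$, and the best has not yet had lead $B$. We have $\Pr(H_n)=1-o(1)$ uniformly on $[N_0,N]$.

**Each window offers a breakaway.** Put $m=\lceil8B/\theta\rceil$ and condition on a history in $H_n$. By (13), Hoeffding's lemma and Markov's inequality, with probability at least $1/2$ every other weak candidate satisfies
$$
Z_a(n+m)\le Z_j(n)+m\theta/8+\log(2u^2)/\theta=Z_j(n)+(1+o(1))B.
$$
Independently, $Z_j$ ends at least $B$ above this level with probability at least
$$
\exp\{-(2+o(1))(2B)^2/m\}=e^{-(1+o(1))\theta B}.
$$
Since $m\Delta=O(B)$, (1) bounds by $e^{-\Omega(u^3)}$ the chance that the best comes within $B$ of $j$ during the window. On $H_n\cap\{\tau>n\}$, the rule therefore stops on a weak candidate in $(n,n+m]$ with conditional probability at least $q=e^{-(1+o(1))\theta B}$.

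There are $\nu\asymp L/u$ disjoint windows in $[N_0,N]$. Let $p_0$ be the probability of returning a weak candidate. On $H_n$, any earlier stop was wrong, so $\Pr(H_n\cap\{\tau>n\})\ge1-o(1)-p_0$. Summing over windows gives $p_0\ge\nu q(1-o(1)-p_0)$. Hence
$$
p_0\ge(1-o(1))\frac{\nu q}{1+\nu q},\qquad \nu q=L\,e^{-(4+24\varepsilon+o(1))u}.\tag{14}
$$
Let $\varepsilon\downarrow0$ and combine this with D.1 to complete Theorem 1(a).

For part (b), take $u=\ell/(4+25\varepsilon)$. Then $p_0\to1$, so the regret is at least $(1-o(1))\ell/((4+25\varepsilon)B)$. In particular, there are absolute $K_0,c_0>0$ such that $\mathcal R_{\rm unif}\ge\ell/(5B)$ whenever $K\ge K_0$ and $\ell\le c_0B$. If $\ell>c_0B$, discard candidates until this condition first holds. In the remaining cases $K$ or $B$ is bounded, and D.1 applies. This completes Theorem 1.

### D.3 Targeted attempts at different times

First let $K\to\infty$ with $B\ge\sqrt{L\ell}$. Put $M=\lfloor L^{1/8}\rfloor$. Let $N$ be the least multiple of $M$ with $N\ge2000B^2/\ell$, and set
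$$
\Delta=\frac1{100}\sqrt{L/N}\asymp\frac{\sqrt{L\ell}}B.
$$
Include two best candidates of accuracy $1/2$, independent of each other and of all other candidates throughout. Add $M$ groups. For $1\le i\le M$, put $x_i=i/M$. Members of group $i$ have accuracy $a_i$, and the group has a desired head start $h_i$ and a target time $t_i$:
$$
a_i=\tfrac12-\Delta(1+x_i),\qquad h_i=\Delta N(4+3x_i-x_i^2/2),\qquad t_i=(3-x_i)N.
$$

**Build the head starts.** For the first $N$ queries, let all candidates be independent. By the bounded-differences inequality, each group maximum has sub-Gaussian deviations of scale $\sqrt N$, regardless of group size.

By (3), one member exceeds $Na_i+\sqrt{NL}/10$ with probability at least $K^{-0.45}$. A group of $\lfloor(K-2)/M\rfloor$ members therefore has expected maximum at least $Na_i+\sqrt{NL}/10-O(\sqrt N)$. This exceeds $Na_i+h_i$, because $h_i\le0.065\sqrt{NL}$. A single member has mean $Na_i$, and adding one member raises the expected maximum by at most $\sqrt N$. We can thus choose each group size so that its expected maximum is within $\sqrt N$ of $Na_i+h_i$.

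**Make the rivals agree.** At time $N$, choose a top member $j_i$ of each group. Until time $3N$, query a pool in which $j_i$ follows one Bernoulli$(a_i)$ coin and the rest of its group share a second. All these coins are independent. Afterwards return to independent candidates. Every query is unbiased.

Apply (3) to the first coin with $x=2B$, and apply (1) to the second. Over $(N,t_i]$, the first outscores the second by $B$ with probability at least
$$
\tfrac12e^{-180B^2/N}\ge\tfrac12L^{-0.09}.
$$
These $M$ events are independent, and $ML^{-0.09}\to\infty$. With probability tending to one, some $j_i$ is therefore $B$ ahead of its own group at time $t_i$.

**Separate the groups.** Put $\rho=L^{1/8}\sqrt N$. With probability $1-o(1)$, every group maximum at time $N$ is within $\rho$ of its mean. The same holds for all partial sums of the $2M$ coins and the two best candidates up to time $3N$.

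At time $t_i$, the score of $j_k$ is then $t_i/2+O(\rho)$ plus
$$
h_k-\Delta(1+x_k)t_i=\Delta N\big[1+x_i+x_i^2/2-(x_k-x_i)^2/2\big].
$$
The rest of group $k$ obeys the same upper bound. Thus $j_i$ exceeds every other group and both best candidates by at least
$$
\frac{\Delta N}{2M^2}-O(\rho)\ge\frac{L^{1/4}\sqrt N}{200}-O(\rho)>B,
$$
since $B\asymp\sqrt{N\ell}$.

Finally, the two best candidates differ by $B$ at some time up to $3N$ with probability at most $2e^{-B^2/(6N)}\to0$. Neither can otherwise cause a stop. The rule therefore returns a candidate with gap at least $\Delta$ with probability tending to one.

If $B<\sqrt{L\ell}$, discard candidates until $B\ge\sqrt{L\ell}$ first holds. Bounded $K$ or $B$ is covered by D.1. This completes Theorem 2.

## E Reachability with stratum posteriors

### E.1 Proportional schedules

Suppose the stratum rule stops at time $n$ with leader $j$. Fix a rival $a$, and let $I$ be the strata on which they disagree. For $s\in I$, set
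$$
B'=\frac B{\sum_{r\in I}w_r},\qquad k_s=\lfloor w_sB'\rfloor,\qquad z_s=\alpha_{s,p_{sa}}-\alpha_{s,p_{sj}}+k_s.
$$
Then $B-S\le\sum_Ik_s\le B$. Also $|n_s+k_s-w_s(n+B')|\le2$ and $|z_s|\le n_s+k_s$. Hence
$$
0\ge(n+B')F_a(k)\ge\sum_{s\in I}z_s-2S\ge X_a(n)-X_j(n)+B-4S.
$$
The stop therefore implies a count lead of at least $B-4S\ge2B/3$.

The queries are independent and satisfy $|\mathbb EX_a(n)-nA_a|\le S\le(B-4S)/8$. Integrating (6), with allowance $B-4S$, proves Theorem 3(a).

### E.2 Arbitrary policies

Fix $j$ with $\Delta_j\ge\Delta$, and put $\gamma=\Delta/2$. Consider a stratum where $j$ and $*$ disagree. Its successive labels give variables $D_i=1-R_{i,*}+R_{i,j}\in\{0,1,2\}$ with mean $y_s$. Over these strata, $\sum_sw_s(1-y_s)=\Delta_j$. Define
$$
V_s=\sup_{N\ge0}\sum_{i\le N}\Big(\frac{D_i}{y_s+\gamma}-1\Big),\qquad k_s=\lceil V_s+2/\gamma\rceil.
$$
For every value of $N_s$,
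$$
\frac{\alpha_{s,p_{s*}}-\alpha_{s,p_{sj}}+k_s}{n_s+k_s}\ge1-\frac{2+\sum_{i\le N_s}D_i}{N_s+k_s}\ge1-y_s-\gamma.
$$
If $\sum_sk_s\le B$, then $F_*(k)\ge\Delta_j-\gamma>0$ whenever $j$ leads. The rule can then never stop on $j$, whatever the policy.

Put $\lambda=\gamma/(2(y_s+\gamma))\le1/2$. Use $e^z\le1+z+z^2$ on $[0,1]$ and $\mathbb ED_i^2\le2y_s$ to obtain
$$
\mathbb Ee^{\lambda D_i}\le e^{\lambda y_s+2\lambda^2y_s}\le e^{\gamma/2}.
$$
Ville's inequality gives $\Pr(V_s\ge x)\le e^{-\gamma x/2}$, so $\mathbb Ee^{\gamma V_s/4}\le2$. The $V_s$ are independent, and $k_s\le V_s+3/\gamma$. Markov's inequality and a union bound over $j$ yield
$$
\Pr(\Delta_J\ge\Delta)\le K(2e^{3/4})^Se^{-u/8}\le Ke^{3S/2-u/8}.
$$
Integration proves the upper bound in Theorem 3(b).

### E.3 Evidence spread across small strata

Take two candidates that always disagree, with enough classes to make the $S\ge2$ prediction patterns distinct. Candidate 2 is always correct in stratum 1, whose weight is $w<1/2$. Candidate 1 is always correct in the other strata, which have equal weights. Thus $\Delta_2=1-2w$.

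First query only stratum 1. Candidate 2 leads from the first label onward. After $n\ge B$ labels, concavity of $k/(1+k)$ gives
$$
F_1(k)\le-w\,\frac{n-B}{n+1+B}+(1-w)\,\frac B{B+S-1}.
$$
This is eventually negative if $w>B/(2B+S-1)$. Letting $w$ decrease to that value completes Theorem 3(b).

Now fix $w$ and $B$, and use a proportional schedule. Up to time $n_0=\lceil(B+2)/w\rceil$, the small strata contribute at most $(n_0+B)/(S-1)$ in absolute value to either reachability score. Stratum 1 contributes at least $w/2$ to $F_2$ when $k_1=1$. For large $S$, the rule therefore cannot stop on candidate 1 by time $n_0$.

At time $n_0$, stratum 1 has at least $B+1$ labels and contributes at most $-w/(2B+2)$ to $F_1$. For large $S$, the rule stops on candidate 2 by then. Letting $w\downarrow0$ proves Theorem 3(c).

## F Related work

### F.1 Stopping with a fixed margin

The reachability test and its stratified model are due to Zhang et al. (2026). Their frequentist guarantee concerns a separate procedure, calibrated by a union bound over candidate pairs. Kuboyama (2026) certifies the winner of a finite pool against every completion of its labels. Our stop considers only $B$ further labels and is judged by deployment accuracy.

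Stopping on the gap between the top two scores is an old idea. Alam (1971) uses it for multinomial selection, and Dragalin et al. (1999) study it for likelihood scores. Paulson (1964) and Kim and Nelson (2001) use margins to eliminate populations, with boundaries of order $\log K$. To our knowledge, the union bound was the best available guarantee for the count rule under arbitrary shared errors. Theorem 1 replaces it by matching bounds.

### F.2 Verifying a winner without multiplicity

Gutmann and Maymin (1987) show that one comparison with the runner-up can verify a winner. Hung and Fithian (2019) extend this to a class of exponential families, and Sood (2025) to Gaussian data with any known covariance. Our fixed-time argument follows their idea of charging each candidate only for its chance of leading. Theorem 1 shows that this freedom from $K$ does not survive stopping at a fixed margin, and measures the loss.

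Khosravi and Huo (2026) and Kuang and Xia (2026) obtain anytime-valid rankings by betting. The latter need no multiplicity correction across candidate answers. These procedures use different stopping statistics. We determine what the reachability stop itself guarantees, and do not claim that it uses fewer labels.

### F.3 Origins of the tools

The covariance and exchangeability steps in Lemmas 2 and 3 are in the style of Stein's method for concentration (Chatterjee, 2007). The bound on simultaneous local leaders is Plotkin's (1960) argument for binary codes. Devroye et al. (2013) count lead changes among independent random walks. Our analysis instead controls the largest lead ever held by an inferior candidate, with arbitrary dependence between the walks.
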